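# Sharp rates for Gibbs sampling and perfect simulation of transient normal fields truncated to a wide box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal vector indexed by $n$ sites of $\mathbb Z^d$ is truncated to a box with sides at most $2\ell$. Its inverse covariance is a massless, translation invariant, finite range kernel, with entries of any sign, whose symbol is at least $c|p|^\alpha$ for some $\alpha<d$. Examples are the free field in $d\ge3$ and the membrane model in $d\ge5$. We show that for large $\ell$ the Gibbs sampler is governed by one explicit number $\kappa=\kappa(\ell)$. If $\log n\ge\ell^3$, then up to factors $1+O(1/\ell)$ it relaxes in at most $1/\kappa$ sweeps and mixes in at most $\log n/(2\kappa)$ sweeps. For attractive kernels it coalesces from the past in at most $\log n/\kappa$ sweeps. The three bounds are attained by the centered box over a cube of sites, and there no coupling with a common updating schedule coalesces sooner. For the nearest neighbor field between two walls in $d\ge3$, the mass is asymptotic to $\sqrt{2d\kappa}$ and the scaling limit is the massive free field.

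## 1. Introduction

Many statistical models describe the data as a coarse reading of an unobserved normal vector: each coordinate is only known to lie in an interval. Censored, rounded and ordinal observations are of this kind. Their analysis by data augmentation (Tanner and Wong (1987)) calls for draws from a multinormal law truncated to a box, and the usual tool is the Gibbs sampler (Geweke (1991), Robert (1995)).

Fernández, Ferrari and Grynberg (2007) made this sampler exact by means of *coupling from the past* (Propp and Wilson (1996)). They closed their paper with the field of formal density

$$\exp\Big(-\beta\sum_{\{i,j\}:\,|i-j|=1}(x_i-x_j)^2\Big),\qquad x\in[a,b]^{\mathbb Z^d}. \tag{1}$$

Their percolation argument, developed by Faipeur (2024), needs $\beta(b-a)^2$ to be small. In the opposite regime the field is nearly critical. The untruncated sampler has no spectral gap in infinite volume, and the truncated one forgets its initial state only because, very rarely, a coordinate approaches an end of its interval.

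The aim of this paper is to find how long this takes, including the leading constant. The setting is the following. Let $q:\mathbb Z^d\to\mathbb R$ be even and finitely supported, and let $\hat q(p)=\sum_jq(j)\cos(p\cdot j)$. We assume throughout that

$$q(0)=1,\qquad \hat q(0)=0,\qquad \hat q(p)\ge c|p|^\alpha\ \text{ on }[-\pi,\pi]^d\ \text{ for some }c>0,\ \alpha<d. \tag{2}$$

Let $\Lambda\subset\mathbb Z^d$ have $n$ sites and put $Q=(q(i-j))_{i,j\in\Lambda}$. Take any $h\in\mathbb R^\Lambda$ and any box $\mathcal B=\prod_{i\in\Lambda}[a_i,b_i]$ with $0<b_i-a_i\le2\ell$. The target measure is

$$\mu(dx)\propto\exp\big(-\tfrac12\langle x,Qx\rangle+\langle h,x\rangle\big)\mathbf 1\{x\in\mathcal B\}\,dx. \tag{3}$$

The *centered case* is $h=0$ and $\mathcal B=[-\ell,\ell]^\Lambda$. The kernel is *attractive* if $q(j)\le0$ for $j\ne0$.

After a shift and a change of scale, (1) is the centered case with $\hat q(p)=1-d^{-1}\sum_k\cos p_k$ and $\ell=(b-a)\sqrt{d\beta}$. It is attractive, and it satisfies (2) if $d\ge3$. The membrane model has symbol proportional to the square of this one. It is not attractive, and it satisfies (2) if $d\ge5$.

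Define

$$\sigma^2=\int_{[-\pi,\pi]^d}\frac{dp}{(2\pi)^d\,\hat q(p)}\in(1,\infty),\qquad \kappa=\sqrt{\frac2\pi}\,\frac{\ell}{\sigma^3}\,e^{-\ell^2/2\sigma^2}. \tag{4}$$

Here $\sigma^2$ is the variance of a coordinate of the untruncated field in $\mathbb Z^d$, and $\kappa$ is the second derivative at $u=0$ of $\mathbb P(|\mathcal N(u,\sigma^2)|>\ell)$. Time is measured in sweeps, so each coordinate is updated at rate one. For large $\ell$, in the centered case over a cube with $\log n\ge\ell^3$, we prove that up to factors $1+O(1/\ell)$

$$\text{relaxation time}=\frac1\kappa,\qquad \text{mixing time}=\frac{\log n}{2\kappa},\qquad \text{coalescence time}=\frac{\log n}{\kappa}. \tag{5}$$

The upper bounds hold for all $h$, all $\mathcal B$ as above and all shapes of $\Lambda$. In the third formula, the upper bound is for an explicit algorithm and needs an attractive kernel. The lower bound covers every coupling in which all initial states use the same updating schedule. So in the attractive case an exact sample requires going back twice the mixing time.

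The same number governs the equilibrium. In the centered case the covariance matrix of $\mu$ is $(Q+\kappa I)^{-1}$ up to a factor $1+O(1/\ell)$, and every linear statistic is nearly normal, uniformly in $\Lambda$. For the field (1) in $d\ge3$, the rate of exponential decay of correlations, or *mass*, is $(1+O(1/\ell))\sqrt{2d\kappa}$. At the scale of the inverse mass the field converges to the massive free field.

That two walls give a mass to the free field goes back to McBryan and Spencer (1977). Bricmont, El Mellouki and Fröhlich (1986) estimated this mass, which is $e^{-O(\ell^2)}$ in $d\ge3$, and Sakagawa (2007) sharpened their bounds; see also the survey of Velenik (2006). As far as we know, these estimates concern the logarithm of the mass, and they rely on the ferromagnetic structure. Ferrari and Grynberg (2008) proved that (1) has a unique Gibbs measure for every $\beta$, without a rate of convergence. For arbitrary signs, Klartag (2014) gives a logarithmic Sobolev inequality for (3) with a constant $e^{O(\ell^2)}$ independent of $n$.

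Bounds for the Gibbs sampler based on strong convexity, such as those of Amit (1996) and of Ascolani, Lavenant and Zanella (2024), involve the smallest eigenvalue of $Q$, which tends to zero as $\Lambda$ grows. For the high temperature Ising model, Lubetzky and Sly (2013) expressed the mixing time as in (5) in terms of the infinite volume spectral gap, whose value is in general not explicit.

Our proof follows the derivative of the sampler with respect to its initial state. A suitable quadratic form of this derivative decreases in mean, whatever the signs of $q$, and the walls contribute a damping term at each site. We then show that, from *any* initial state, either the damping at a site averages to nearly $\kappa$ or more over a short time, or some nearby site is damped much more strongly. This one estimate gives the upper bounds for both the dynamics and the equilibrium.

In Section 2 we describe two couplings of one-dimensional truncated normals. In Section 3 we construct the sampler and prove that it contracts. Section 4 contains the perfect simulation algorithm and Section 5 the equilibrium results. The damping estimate is proven in Section 6. Section 7 gives the matching lower bounds and a comparison with rejection.

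The constants $c,C,C_0,\dots$ are positive and depend only on $q$, and $c,C$ may change from line to line. **All statements are for $\ell\ge\ell_0(q)$.** We write $\eta=e^{-\ell}$, and $\lambda$ stands for a number of the form $(1-C/\ell)\kappa$. The Euclidean norm is $|\cdot|$ and the total variation distance is $\|\cdot\|$. We often use

$$s^2\le(1+1/\ell)\,t^2+(1+\ell)(s-t)^2,\qquad s,t\in\mathbb R. \tag{6}$$

## 2. Coupling

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix an interval $[a,b]$, and let $\gamma_m$ be the law $\mathcal N(m,1)$ conditioned to it. Write $g_m$ and $G_m$ for its density and distribution function, and put $Z(m)=\Phi(b-m)-\Phi(a-m)$.

By Brascamp and Lieb (1976), $\operatorname{Var}_{\gamma_m}f\le\int f'^2\,d\gamma_m$. In particular $(\gamma_m)$ is an exponential family with variances at most one. Hence its relative entropies satisfy

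$$\mathrm{KL}(\gamma_m\,|\,\gamma_{m'})\le\tfrac12(m-m')^2,\qquad\text{and so}\qquad\|\gamma_m-\gamma_{m'}\|\le\tfrac12|m-m'|. \tag{7}$$

**The quantile coupling.** Let $F(m,u)=G_m^{-1}(u)$. If $U$ is uniform in $[0,1]$, then $F(m,U)$ has law $\gamma_m$. Differentiating $\Phi(F-m)=(1-u)\Phi(a-m)+u\Phi(b-m)$ gives

$$\partial_mF=1-\varepsilon_m(F),\qquad \varepsilon_m(y):=\frac{(1-G_m(y))\,\varphi(a-m)+G_m(y)\,\varphi(b-m)}{\varphi(y-m)}. \tag{8}$$

Since $\varphi\circ\Phi^{-1}$ is strictly concave, $0<\varepsilon_m<1$ on $(a,b)$. So $F$ increases with $m$, and $\varepsilon_m$ is the fraction of a small change of $m$ that the walls absorb. Define the *damping*

$$k(m)=\int\min(\varepsilon_m,\eta)\,d\gamma_m .$$

**Lemma 1.** *Let $c_0=1/(4\sigma^2)$.*

*(a) $\frac\eta4\,(1-Z(m))\le k(m)\le\eta$.*

*(b) If $s=b-m$ and $s'=m-a$ are both at least $c_0\ell$, then $k(m)\ge(s-C)\varphi(s)+(s'-C)\varphi(s')$.*

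*(c) If $f\in H^1(a,b)$ vanishes at $a$ and $b$, then $k(m)\int f^2d\gamma_m\le(1+C/\ell)\int f'^2d\gamma_m$.*

**Proof.** (a) We have $\min(\varepsilon_m,\eta)\ge\eta\varepsilon_m$ and

$$\varepsilon_m\ge\min(G_m,1-G_m)\,\frac{\varphi(a-m)+\varphi(b-m)}{\max_{y\in[a,b]}\varphi(y-m)} .$$

The first factor has mean $1/4$. The second is at least $1$ if $m\notin[a,b]$. Otherwise it is at least $1-Z(m)$, because $1-\Phi(s)\le e^{-s^2/2}$ for $s\ge0$.

(b) Let $A=2/c_0$. For $m\le y\le b-A$ we have $1-G_m(y)\le C\varphi(y-m)$, so

$$\varepsilon_m(y)\le C\varphi(s')+e^{-As+A^2/2}\le\eta .$$

By symmetry $\varepsilon_m\le\eta$ on $[a+A,m]$ too. Since $Z(m)\le1$,

$$k(m)\ge\int_{a+A}^{b-A}\big[(1-G_m(y))\varphi(s')+G_m(y)\varphi(s)\big]\,dy .$$

The mean of $\gamma_m$ is within $1$ of $m$. Hence $\int_a^bG_m\ge s-1$ and $\int_a^b(1-G_m)\ge s'-1$, which gives (b).

(c) By (8), $\varepsilon_m'-(y-m)\varepsilon_m$ is constant in $y$. So $\theta=1-\varepsilon_m$, which is positive on $(a,b)$, solves $-\theta''+(y-m)\theta'=\varepsilon_m$. For smooth $f$ with compact support in $(a,b)$,

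$$\int\varepsilon_mf^2d\gamma_m\le\int\varepsilon_m\frac{f^2}\theta\,d\gamma_m=\int\theta'\Big(\frac{f^2}{\theta}\Big)'d\gamma_m\le\int f'^2d\gamma_m .$$

The inequality between the two ends extends by density. Now apply (6) to $f(y')$ and $f(y)$, multiply by $\min(\varepsilon_m(y),\eta)$ and integrate in both variables:

$$k(m)\int f^2d\gamma_m\le(1+1/\ell)\int\varepsilon_mf^2d\gamma_m+2(1+\ell)\eta\operatorname{Var}_{\gamma_m}f .\qquad\square$$

**The Poisson coupling.** The quantile coupling brings values close but never makes them equal. For that we use a known construction; see for instance Angel and Spinka (2019). Let $\Pi$ be a Poisson process of unit intensity in $[a,b]\times(0,\infty)$. Let $H(m,\Pi)$ be the first coordinate of the point $(y,z)\in\Pi$ that minimizes $z/g_m(y)$, taking the largest $y$ in case of a tie. Only finitely many points need to be inspected, and $H(m,\Pi)$ has law $\gamma_m$.

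The chosen point maximizes $my-y^2/2-\log z$, so $H$ is nondecreasing in $m$. By the Mecke formula and (7),

$$\mathbb P\big(H(m,\Pi)=H(m',\Pi)\big)=\int\frac{dy}{\int\max\big(\frac{g_m(y')}{g_m(y)},\frac{g_{m'}(y')}{g_{m'}(y)}\big)dy'}\ge\frac{\int\min(g_m,g_{m'})}{\int\max(g_m,g_{m'})}\ge1-|m-m'|. \tag{9}$$

## 3. Contraction of the Gibbs sampler

Let $M=\sum_j|q(j)|$, so that $0<Q\le MI$. Under $\mu$, the law of $x_i$ given the other coordinates is $\gamma_{m_i(x)}$ on $[a_i,b_i]$, where

$$m_i(x)=h_i+x_i-(Qx)_i .$$

This does not depend on $x_i$. Write $F_i$ and $H_i$ for the couplings of Section 2 on $[a_i,b_i]$, and $k_i(x)$ for the damping at $m_i(x)$.

Give each site an independent Poisson *clock* of rate one, and attach an independent uniform mark $U$ to each ring. When the clock of $i$ rings, replace $x_i$ by $F_i(m_i(x),U)$. This defines the Gibbs sampler $X^x_t$ simultaneously for all initial states $x\in\mathcal B$. Its semigroup $P_t$ is reversible for $\mu$, and its Dirichlet form satisfies

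$$\mathcal E(f)=\sum_i\mu\big(\operatorname{Var}(f\mid x_j,\,j\ne i)\big)\le\mu(|\nabla f|^2). \tag{10}$$

The relaxation time is the inverse of the spectral gap of $\mathcal E$. Put $\operatorname{dist}(t)=\sup_x\|P_t(x,\cdot)-\mu\|$.

**The derivative.** Let $\delta_t$ be the derivative of $X^x_t$ with respect to $x$ in a direction $\delta_0$, and write $\bar\delta=\delta-Q\delta$. By (8), a ring at $i$ replaces $\delta_i$ by $(1-\varepsilon)\bar\delta_i$, where $\varepsilon$ is $\varepsilon_{m_i}$ evaluated at the new value of $x_i$. At such a ring

$$\langle\delta,Q\delta\rangle\ \text{ changes by }\ \varepsilon^2\bar\delta_i^2-(Q\delta)_i^2,\qquad |\delta|^2\ \text{ changes by }\ (1-\varepsilon)^2\bar\delta_i^2-\delta_i^2 .$$

We combine the two quantities. Let

$$\mathcal R(\delta)=|\delta|^2+(1-1/M)\langle\delta,Q\delta\rangle,\qquad w_i(x)=\int\big(2\varepsilon_m-(2-1/M)\varepsilon_m^2\big)\,d\gamma_m\Big|_{m=m_i(x)} .$$

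Then $|\delta|^2\le\mathcal R(\delta)\le M|\delta|^2$. Since $|\bar\delta|^2-|\delta|^2=-2\langle\delta,Q\delta\rangle+|Q\delta|^2$, the drift of $\mathcal R(\delta_t)$ is

$$-2\langle\delta,Q\delta\rangle+|Q\delta|^2/M-\sum_iw_i\bar\delta_i^2\ \le\ -\langle\delta,Q\delta\rangle-\sum_iw_i\bar\delta_i^2 .$$

Each ring multiplies $|\delta|$ by at most a constant, so all moments are finite. Therefore, for every $T>0$,

$$\mathbb E\,\mathcal R(\delta_T)+\mathcal D\le\mathcal R(\delta_0),\qquad \mathcal D:=\mathbb E\int_0^T\Big[\langle\delta_t,Q\delta_t\rangle+\sum_iw_i(X^x_t)\bar\delta_{t,i}^2\Big]dt . \tag{11}$$

The same computation applies to the untruncated sampler, with $\varepsilon=0$ and $w_i=0$.

The function $2\varepsilon-(2-1/M)\varepsilon^2$ is concave on $[0,1]$. It is at least $\varepsilon^2/M$ and at least $2\varepsilon(1-\varepsilon)$. It follows that

$$w_i\ge\frac1M\int\varepsilon_{m_i}^2\,d\gamma_{m_i},\qquad w_i\ge2(1-\eta)\,k_i . \tag{12}$$

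In a typical configuration most $k_i$ are far smaller than $\kappa$. The next proposition, proven in Section 6, shows that time averages behave better.

**Proposition 2.** *There is $T\in[1,\ell^C]$, depending only on $q$ and $\ell$, such that the averages $\bar k_i(x)=\frac1T\int_0^T\mathbb E\,k_i(X^x_t)\,dt$ satisfy*

$$\sum_i\bar k_i(x)\,v_i^2+\eta\langle v,Qv\rangle\ \ge\ (1-C/\ell)\,\kappa\,|v|^2\qquad\text{for all }x\in\mathcal B,\ v\in\mathbb R^\Lambda. \tag{13}$$

**Theorem 3.** *Assume (2), and let $\Lambda$, $h$ and $\mathcal B$ be arbitrary as in (3). With $\lambda=(1-C/\ell)\kappa$, for all $x,y\in\mathcal B$ and $t\ge0$,*

$$\mathbb E|X^x_t-X^y_t|^2\le Ce^{-2\lambda t}|x-y|^2. \tag{14}$$

*The spectral gap is at least $\lambda$, and $\operatorname{dist}(t)\le C\ell\sqrt n\,e^{-\lambda t}$.*

**Proof.** Take $T$ from Proposition 2. We first show that $\delta_t$ moves little unless $\mathcal D$ is large. The jump of $\delta_i$ at a ring is $-(Q\delta)_i-\varepsilon\bar\delta_i$. By (12), the mean squares of these jumps, summed over $i$, are at most $2M$ times the integrand in (11). Splitting $\delta_t-\delta_0$ into a martingale and its compensator gives $\mathbb E|\delta_t-\delta_0|^2\le CT\mathcal D$ for $t\le T$. Consequently

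$$\int_0^T\mathbb E|\bar\delta_t-\delta_0|^2dt\le CT^2\mathcal D,\qquad T\langle\delta_0,Q\delta_0\rangle\le CT^2\mathcal D. \tag{15}$$

Using (6) and $k_i\le\eta$, and then (12) and (15),

$$T\sum_i\bar k_i(x)\delta_{0,i}^2\le(1+1/\ell)\,\mathbb E\int_0^T\sum_ik_i(X^x_t)\bar\delta_{t,i}^2\,dt+C\ell\eta T^2\mathcal D\le\Big(\frac12+\frac C\ell\Big)\mathcal D .$$

Together with (13) and the second bound in (15), this gives $\mathcal D\ge2\lambda T\,\mathcal R(\delta_0)$. By (11), $\mathbb E\mathcal R(\delta_T)\le e^{-2\lambda T}\mathcal R(\delta_0)$ for all $x$ and $\delta_0$.

The pair $(X^x_t,\delta_t)$ is Markov, $\mathbb E\mathcal R(\delta_t)$ is nonincreasing, and $\lambda T\le1$. Hence $\mathbb E|\delta_t|^2\le Ce^{-2\lambda t}|\delta_0|^2$ for all $t$. Integrating along the segment from $x$ to $y$ gives (14).

For Lipschitz $f$, (14) implies $\operatorname{Var}_\mu P_tf=O(e^{-2\lambda t})$ as $t\to\infty$. Such functions are dense in $L^2(\mu)$, so the spectral theorem gives the gap.

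It remains to pass to total variation. Fix the clocks in $[0,s]$, and compare the laws of the sequence of values assigned at the rings, starting from $x$ and from $y$. Given the same earlier values, the two conditional means at a ring of $i$ differ by at most $\sum_j|q(i-j)||x_j-y_j|$, the sum being over the sites $j\ne i$ that have not rung yet. The mean number of rings of $i$ before the first ring of $j$ is one. So by (7) and the chain rule, the relative entropy of the two laws has mean at most $M^2|x-y|^2/2$.

If every site has rung, the assigned values determine the state. Pinsker's inequality then gives

$$\|P_s(x,\cdot)-P_s(y,\cdot)\|\le ne^{-s}+\tfrac12M|x-y| .$$

With (14) we get $\operatorname{dist}(t+s)\le ne^{-s}+C\ell\sqrt n\,e^{-\lambda t}$. Take $s=2\lambda t$, use $\min(1,z^2)\le z$, and absorb the factor $1+2\lambda$ in the constant defining $\lambda$. $\square$

**Remark.** For attractive models the quantile coupling was used by Gibbs (2004) to bound Wasserstein distances. Inequality (11) replaces monotonicity. It holds for every positive definite $Q\le MI$ with unit diagonal.

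## 4. Perfect simulation algorithm

In this section $q$ is attractive. Run the clocks on $(-\infty,0]$, and let $S$ be the smallest time such that every site rings in $[-S,0]$. Rings before $-S$ use the quantile coupling. Rings in $[-S,0]$ use the Poisson coupling, each with its own independent mark $\Pi$. Given the clocks, every update is a Gibbs update, and every update preserves the coordinatewise order.

```
generate the clocks backwards from 0 until every site has rung; this gives S
t ← S
repeat
    t ← 2t
    extend clocks and marks to [-t,0], keeping those already generated
    x ← (a_i),  y ← (b_i)
    for each ring (i,s) in [-t,0], in increasing order of s
        if s < -S   x_i ← F_i(m_i(x),U),  y_i ← F_i(m_i(y),U)
        else        x_i ← H_i(m_i(x),Π),  y_i ← H_i(m_i(y),Π)
until x = y
return x
```

The *coalescence time* $\tau$ is the infimum of the $t\ge S$ for which the processes started at time $-t$ from $(a_i)$ and $(b_i)$ agree at time $0$. By monotonicity all initial states then give the same value, and so do all earlier starting times. The lengths of the time intervals simulated by the algorithm add up to at most $4\tau$.

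**Theorem 4.** *Assume (2) with $q$ attractive, and let $\Lambda$, $h$ and $\mathcal B$ be arbitrary as in (3). The algorithm stops almost surely, its output has law $\mu$, and*

$$\mathbb P(\tau>t)\le C\ell^2\,n\,e^{-(1-C/\ell)\kappa t}.$$

**Proof.** Start the two processes at time $-(t+s)$. We have $\mathbb P(S>s)\le ne^{-s}$. Condition on the clocks in $[-S,0]$ and suppose that $S\le s$. The earlier clocks are still Poisson. So by (14), the difference $\Delta$ of the two processes just before time $-S$ has conditional mean norm at most $C\ell\sqrt n\,e^{-\lambda t}$.

The processes agree at time $0$ unless some ring in $[-S,0]$ gives them different values. Up to and including the first such ring, their conditional means at site $i$ differ by at most $\sum_j|q(i-j)||\Delta_j|$. Let $N_i$ be the number of rings of $i$ in $[-S,0]$. By (9), the conditional probability of failure is at most

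$$\sum_iN_i\sum_j|q(i-j)||\Delta_j|\le M\Big(\sum_iN_i^2\Big)^{1/2}|\Delta| .$$

On $\{S\le s\}$ each $N_i$ is at most the number of rings of $i$ in $[-s,0]$. Hence

$$\mathbb P(\tau>t+s)\le ne^{-s}+C(1+s)\,\ell\,n\,e^{-\lambda t}.$$

Take $s=\lambda t$ and use $1+s\le\ell e^{s/\ell}$ to obtain the stated bound.

Finally, start a process at time $-t$ from an independent state of law $\mu$. It has law $\mu$ at time $0$, and it equals the output on $\{\tau<t\}$. Let $t\to\infty$. $\square$

## 5. Truncated normal fields

We return to kernels of arbitrary sign. The Brascamp–Lieb inequality bounds $\operatorname{Var}_\mu f$ by $\mu\langle\nabla f,Q^{-1}\nabla f\rangle$, which ignores the box. The next theorem says that the box adds $\kappa I$ to $Q$, and that in the centered case it adds essentially nothing more.

**Theorem 5.** *Assume (2) and let $\Sigma_\kappa=(Q+\kappa I)^{-1}$.*

*(a) For arbitrary $\Lambda$, $h$ and $\mathcal B$ as in (3), and $f\in C^1(\mathcal B)$,*

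$$\operatorname{Var}_\mu f\le(1+C/\ell)\,\mu\langle\nabla f,\Sigma_\kappa\nabla f\rangle .$$

*(b) In the centered case, for every $\Lambda$,*

$$(1-C/\ell)\,\Sigma_\kappa\le\operatorname{Cov}(\mu)\le(1+C/\ell)\,\Sigma_\kappa$$

*as quadratic forms.*

*(c) In the centered case, for every $\Lambda$ and $\xi\in\mathbb R^\Lambda$, the law of $\langle\xi,x\rangle$ is within total variation distance $C/\sqrt\ell$ of $\mathcal N(0,\langle\xi,\Sigma_\kappa\xi\rangle)$.*

**Proof.** We use the representation of Helffer and Sjöstrand (1994), which in a box takes the following form. Let $\mathcal H$ be the space of vector fields $v\in H^1(\mathcal B)^\Lambda$ such that $v_i$ vanishes on the faces $x_i=a_i$ and $x_i=b_i$. Put

$$\mathcal A(v,v')=\mu\Big(\sum_i\langle\nabla v_i,\nabla v_i'\rangle+\langle v,Qv'\rangle\Big),\qquad\partial_i^*=-\partial_i+(Qx-h)_i .$$

Let $u$ solve the Neumann problem $\sum_i\partial_i^*\partial_iu=f-\mu f$. The Laplacian of $u$ is in $L^2$, so a cosine expansion shows that $v=\nabla u$ belongs to $\mathcal H$. Two integrations by parts give

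$$\mu(\partial_i^*v_i\cdot\partial_j^*v'_j)=\mu(\partial_jv_i\,\partial_iv'_j+Q_{ij}v_iv_j').$$

This holds first for smooth fields whose components vanish near the corresponding faces, and then on $\mathcal H$ by density. Since $\partial_jv_i=\partial_iv_j$, we obtain

$$\mathcal A(v,v')=\mu\langle\nabla f,v'\rangle\quad(v'\in\mathcal H),\qquad\operatorname{Cov}_\mu(f,g)=\mu\langle v,\nabla g\rangle\quad(g\in C^1(\mathcal B)). \tag{16}$$

(a) Let $v$ be any element of $\mathcal H$, and let $X_t$ be the stationary sampler. By reversibility and (10),

$$\mathbb E\big(v_i(X_t)-v_i(X_0)\big)^2\le2t\,\mathcal E(v_i)\le2t\,\mu(|\nabla v_i|^2).$$

Use (6) and $k_i\le\eta$, and then Lemma 1(c) in the variable $x_i$:

$$\mu(\bar k_iv_i^2)=\frac1T\int_0^T\mathbb E\big[k_i(X_t)v_i(X_0)^2\big]dt\le(1+1/\ell)\,\mu(k_iv_i^2)+C\ell\eta T\mu(|\nabla v_i|^2)\le(1+C/\ell)\,\mu(|\nabla v_i|^2).$$

Apply (13) at each $x$ to the vector $v(x)$ and integrate. This gives

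$$\sum_i\mu(|\nabla v_i|^2)\ge\lambda\,\mu(|v|^2)-\eta\,\mu\langle v,Qv\rangle,\qquad v\in\mathcal H. \tag{17}$$

Hence $\mathcal A(v,v)\ge(1-C/\ell)\,\mu\langle v,(Q+\kappa I)v\rangle$. For $v=\nabla u$, (16) says that $\operatorname{Var}_\mu f=\mathcal A(v,v)=\mu\langle\nabla f,v\rangle$. Part (a) follows by Cauchy–Schwarz.

(b) The upper bound is part (a). For the lower bound let

$$\chi(y)=1-e^{-(\ell-|y|)\ell/\sigma^2},\qquad p_\ell=2(1-\Phi(\ell/\sigma)).$$

Write $\varphi_V$ for the density of $\mathcal N(0,V)$. We have $(Q^{-1})_{ii}=\sup_v(2v_i-\langle v,Qv\rangle)\le\sigma^2$. So by Prékopa's theorem, the density of $x_i$ on $[-\ell,\ell]$ is $\varphi_{\sigma^2}$ times an even log-concave function. That function decreases in $|y|$, while $(1-\chi)^2$ increases in $|y|$. Therefore

$$\mu\big((1-\chi(x_i))^2\big)\le\frac2{1-p_\ell}\int_0^\ell e^{-2s\ell/\sigma^2}\varphi_{\sigma^2}(\ell-s)\,ds\le\frac{\sigma^4\kappa}{\ell^2(1-p_\ell)} .$$

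Since $|\chi'|=(1-\chi)\ell/\sigma^2$, it follows that $\mu(\chi'(x_i)^2)\le\kappa/(1-p_\ell)$.

Given $z\in\mathbb R^\Lambda$, set $v_i'=z_i\chi(x_i)/\mu(\chi(x_i))$. This field belongs to $\mathcal H$ and has mean $z$. The two bounds above give

$$\mathcal A(v',v')\le\langle z,(Q+\kappa'I)z\rangle,\qquad\kappa'=(1+C/\ell^2)\kappa .$$

For $f=\langle\xi,x\rangle$, (16) yields

$$\operatorname{Var}_\mu f=\mathcal A(v,v)\ge2\mathcal A(v,v')-\mathcal A(v',v')\ge2\langle\xi,z\rangle-\langle z,(Q+\kappa'I)z\rangle .$$

Choose $z=(Q+\kappa'I)^{-1}\xi$.

(c) We use the principle of Borovkov and Utev (1984) that near equality in a Poincaré inequality forces near normality. Divide $\langle\xi,x\rangle$ by $[(1+C/\ell)\langle\xi,\Sigma_\kappa\xi\rangle]^{1/2}$ and call the result $W$. It has mean zero. By (a), the quadratic form $g\mapsto\mathbb Eg'(W)^2-\operatorname{Var}g(W)$ is nonnegative. By (b), its value at the identity is at most $C/\ell$. Cauchy–Schwarz for this form gives

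$$|\mathbb Eg'(W)-\mathbb EWg(W)|\le C\ell^{-1/2}\sup|g'| .$$

By Stein's bound (see Chen, Goldstein and Shao (2011)), the total variation distance from $W$ to $\mathcal N(0,1)$ is at most the supremum of the left side over $\sup|g'|\le2$. The factor $1+C/\ell$ changes the distance by $O(1/\ell)$. $\square$

**The free field between two walls.** Let $d\ge3$ and $\hat q(p)=1-d^{-1}\sum_k\cos p_k$. By Ferrari and Grynberg (2008, Theorem 1) there is a unique Gibbs measure $\mu_\infty$ on $[-\ell,\ell]^{\mathbb Z^d}$. It is therefore translation invariant, and it is the limit of the centered measures as $\Lambda\uparrow\mathbb Z^d$. Its mass is

$$\mathfrak m(\ell)=\liminf_{|j|\to\infty}-\frac1{|j|}\log|\mu_\infty(x_0x_j)| .$$

**Theorem 6.** *For the nearest neighbor field in $d\ge3$, let $\mathfrak m_0=\sqrt{2d\kappa}$. Then*

$$\mathfrak m(\ell)=(1+O(1/\ell))\,\mathfrak m_0 .$$

*Moreover, as $\ell\to\infty$, the variables*

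$$(2d)^{-1/2}\,\mathfrak m_0^{1+d/2}\sum_jf(\mathfrak m_0j)\,x_j,\qquad f\in C_c^\infty(\mathbb R^d),$$

*converge under $\mu_\infty$, in the sense of finite-dimensional distributions, to the centered Gaussian field with covariance operator $(1-\Delta)^{-1}$.*

**Proof.** For the lower bound on the mass we use exponential weights, as in Combes and Thomas (1973). In a finite volume containing the origin take $f=x_0$ in (16), so that $\mu(x_0x_j)=\mu(v_j)$. For $z\in\mathbb R^d$ put $\tilde v_j=e^{z\cdot j}v_j$, and test (16) with $v'_j=e^{2z\cdot j}v_j$. This gives

$$\mu(\tilde v_0)=\sum_j\mu(|\nabla\tilde v_j|^2)+\mu\langle\tilde v,Q_z\tilde v\rangle,$$

where $Q_z$ has kernel $q(j)\cosh(z\cdot j)$. Its symbol satisfies

$$1-\frac1d\sum_k\cosh z_k\cos p_k\ \ge\ \hat q(p)-\frac1d\sum_k(\cosh z_k-1).$$

Take $|z|=(1-C/\ell)\mathfrak m_0$ with $C$ large enough. Then (17) gives $\mu(\tilde v_0)\ge(\kappa/\ell)\,\mu(|\tilde v|^2)$, so $\mu(|\tilde v|^2)\le(\ell/\kappa)^2$. Choosing $z$ parallel to $j$,

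$$|\mu(x_0x_j)|\le(\ell/\kappa)\,e^{-(1-C/\ell)\mathfrak m_0|j|}.$$

This bound passes to $\mu_\infty$.

In particular $\mu_\infty$ has a continuous spectral density. By Theorem 5(b) it equals $(1+O(1/\ell))/(\hat q(p)+\kappa)$, uniformly in $p$. Let $\Gamma(t)=\sum_{j:\,j_1=t}\mu_\infty(x_0x_j)$ for integer $t$. Integrating the spectral density along the first axis gives

$$\Gamma(0)=\frac{1+O(1/\ell)}{2\pi}\int_{-\pi}^{\pi}\frac{dp}{(1-\cos p)/d+\kappa}=(1+O(1/\ell))\frac d{\mathfrak m_0},$$

$$\Gamma(0)-\Gamma(1)=\frac{1+O(1/\ell)}{2\pi}\int_{-\pi}^{\pi}\frac{(1-\cos p)\,dp}{(1-\cos p)/d+\kappa}=(1+O(1/\ell))\,d .$$

Nearest neighbor ferromagnets in symmetric volumes are reflection positive, in coordinate hyperplanes through sites and through midpoints of bonds (Fröhlich, Israel, Lieb and Simon (1978)). Hence so is $\mu_\infty$. Apply the associated Cauchy–Schwarz inequality to the sums of $x_j$ over growing cubes in two consecutive hyperplanes. In the limit, $\Gamma(t)^2\le\Gamma(t-1)\Gamma(t+1)$ for $t\ge1$. Thus $\Gamma(t)\ge\Gamma(0)(\Gamma(1)/\Gamma(0))^t$, which forces

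$$\mathfrak m(\ell)\le\log\big(\Gamma(0)/\Gamma(1)\big)=(1+O(1/\ell))\,\mathfrak m_0 .$$

By Theorem 5(c), each variable in the second statement is asymptotically normal, with variance

$$\int_{[-\pi/\mathfrak m_0,\,\pi/\mathfrak m_0]^d}\frac{\big|\mathfrak m_0^d\sum_jf(\mathfrak m_0j)e^{\mathrm i\mathfrak m_0j\cdot p}\big|^2}{1+2d\,\hat q(\mathfrak m_0p)/\mathfrak m_0^2}\,\frac{dp}{(2\pi)^d}.$$

This tends to $\langle f,(1-\Delta)^{-1}f\rangle$ by dominated convergence. Joint convergence follows by linearity in $f$. $\square$

## 6. The mean effect of the walls

We prove Proposition 2. Let $r$ be the range of $q$, and let $B(i,R)$ be the ball of radius $R$ around $i$, both in the maximum norm. Vectors in $\mathbb R^\Lambda$ are extended by zero to $\mathbb Z^d$.

**Ancestors.** A ring $(j,s)$ is a *parent* of the space-time point $(i,t)$ if $q(i-j)\ne0$ and $s$ is the last ring of $j$ in $[0,t)$. *Ancestors* are defined by iteration. The values that the sampler reads at $(i,t)$ depend only on the marks of the ancestors, and on the initial values within distance $r$ of $i$ or of an ancestor. A chain of $k$ successive ancestors exists with probability at most $(Ct)^k/k!$. Hence

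$$\mathbb P\big(\text{some ancestor of }(i,t)\text{ lies outside }B(i,R)\big)\le e^{-cR}\qquad\text{if }R\ge C_0(1+t). \tag{18}$$

**A test vector.** For an integer $N$ define $\psi$ by $\hat\psi=(1-(1-\hat q/M)^N)/\hat q$. This is a polynomial in $\hat q$ of degree less than $N$, and $0\le\hat\psi\le N$. So $\psi$ is supported in $B(0,rN)$ and $|\psi|\le N$. By (2),

$$\sigma^2-\big(2\psi_0-\langle\psi,q*\psi\rangle\big)=\int\frac{(1-\hat q/M)^{2N}}{\hat q}\frac{dp}{(2\pi)^d}\le CN^{1-d/\alpha}\le\ell^{-4}, \tag{19}$$

for a suitable $N\le\ell^C$. Fix this $N$, and set $T=\ell^5N^2$ and $R=\lceil C_0(1+T)\rceil+rN$.

Let $\rho=(1-\sigma^{-2})^{1/2}<1$, and fix $\zeta\in(0,1/6]$ such that $\rho(1+4\zeta)\le1-3\zeta$.

**Lemma 7.** *Let $x\in\mathcal B$ and $B(i,R)\subset\Lambda$. If $\bar k_j(x)\le\kappa^{1-\zeta}$ for all $j\in B(i,R)$, then $\bar k_i(x)\ge(1-C/\ell)\kappa$.*

**Proof.** Let $t$ be an independent uniform time in $[0,T]$, and let $\mathcal F$ be the $\sigma$-field generated by $t$ and the clocks. Add an extra ring $o=(i,t)$, and let $\mathcal C$ be the set of its ancestors.

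Let $X=X^x$, and let $Y$ be the *untruncated* Gibbs sampler with the same clocks and initial state. For a ring $u$, write $X_u$ and $Y_u$ for the values assigned at $u$, and $I_u$ for the interval of its site. Write $m_u(X)$ and $m_u(Y)$ for the conditional means used there. The functions $k$ and $Z$ below refer to the interval $I_u$. With this notation $\bar k_i(x)=\mathbb E\,k(m_o(X))$.

Given $\mathcal F$, the vector $(Y_u)_{u\in\mathcal C}$ is normal, with density $\prod_u\varphi(y_u-m_u(y))$. The vector $(X_u)_{u\in\mathcal C}$ has the same density multiplied by $\prod_u\mathbf 1\{y_u\in I_u\}/Z(m_u(y))$. Since $Z\le1$, every $f\ge0$ satisfies

$$\mathbb E\big[f\big((X_u)_{u\in\mathcal C}\big)\,\big|\,\mathcal F\big]\ge\mathbb E\big[f\big((Y_u)_{u\in\mathcal C}\big);\ Y_u\in I_u\text{ for all }u\in\mathcal C\,\big|\,\mathcal F\big]. \tag{20}$$

The same holds with $\mathcal C$ replaced by the set of its elements before any given time.

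*Step 1: good schedules.* We claim that with probability at least $1-C/\ell$ the following three conditions, all $\mathcal F$-measurable, hold:

(i) all ancestors of $o$ lie in $B(i,R)$, and $|\mathcal C|\le\ell^C$;

(ii) $\pi:=\mathbb P(Y_u\notin I_u\text{ for some }u\in\mathcal C\cup\{o\}\mid\mathcal F)\le\kappa^{1-2\zeta}$;

(iii) $V:=\operatorname{Var}(Y_o\mid\mathcal F)$ belongs to $[\sigma^2-\ell^{-3},\sigma^2]$.

Condition (i) follows from (18) and Markov's inequality.

For (ii), decompose according to the first $u$ with $Y_u\notin I_u$, and use (20) and Lemma 1(a):

$$\pi\le\sum_{u\in\mathcal C\cup\{o\}}\mathbb E\big[1-Z(m_u(X))\,\big|\,\mathcal F\big]\le\frac4\eta\sum_{u\in\mathcal C\cup\{o\}}\mathbb E\big[k(m_u(X))\,\big|\,\mathcal F\big].$$

The sum of $k(m_u(X))$ over the rings of a site $j$ in $[0,T]$ has mean $T\bar k_j(x)$. So by hypothesis $\mathbb E[\pi;\text{(i)}]\le\ell^Ce^{\ell}\kappa^{1-\zeta}$. Markov's inequality gives (ii).

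For (iii), the linear part of an untruncated update at $j$ is $L_jv=v-(Qv)_je_j$. This is an orthogonal projection for the norm $|v|_Q^2=\langle v,Qv\rangle$. Let $L$ be the product of these projections over all rings up to and including $o$. Its adjoint $L^*$ for this norm is the product in the reverse order.

If $Y$ is started from the untruncated normal law, it keeps that law for any fixed clocks. Decompose the variance of $Y_o$ into the part due to the marks, which is $V$, and the part due to the initial state. This gives

$$(Q^{-1})_{ii}=V+|L^*g|_Q^2,\qquad g=Q^{-1}e_i .$$

In particular $V\le\sigma^2$. Translate $\psi$ to the site $i$. By (19),

$$\big(\sigma^2-(Q^{-1})_{ii}\big)+|g-\psi|_Q^2\le\ell^{-4},$$

and both terms on the left are nonnegative.

Clocks reversed in time are again Poisson. So $L^*\psi$ has the law of the untruncated derivative at time $t$, started from $L_i\psi$. Since $t$ is uniform, (11) gives $\mathbb E|L^*\psi|_Q^2\le\mathcal R(L_i\psi)/T\le CN^2/T$. As $L^*$ is a contraction for $|\cdot|_Q$, we conclude that $\mathbb E(\sigma^2-V)\le3\ell^{-4}$. Markov's inequality gives (iii).

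*Step 2: the damping for a good schedule.* Fix $t$ and the clocks satisfying (i)–(iii). All probabilities in this step are conditional on them. Write $I_o=[a,b]$, $m=m_o(Y)$ and $\bar y=\mathbb EY_o$.

By (ii), the mean of each $Y_u$, $u\in\mathcal C\cup\{o\}$, lies in $I_u$, at least $(1-2\zeta)\ell/\sigma$ of its standard deviations away from both ends. Apply this to $u=o$, and use (iii) and $b-a\le2\ell$:

$$b-\bar y,\quad\bar y-a\ \in\ [(1-3\zeta)\ell,\,(1+3\zeta)\ell]. \tag{21}$$

Let $\mathcal G$ be the event that $Y_u\in I_u$ for all $u\in\mathcal C$ and that $b-m$ and $m-a$ are at least $c_0\ell$. We show that

$$\mathbb P(\mathcal G^c\mid Y_o=b)\le e^{-c\ell^2}. \tag{22}$$

The variable $Y_o-m$ is standard normal and independent of $(Y_u)_{u\in\mathcal C}$. So the correlation of $Y_o$ with each such $Y_u$ is at most $(1-1/V)^{1/2}\le\rho$ in absolute value. By (21), conditioning on $Y_o=b$ moves the mean of $Y_u$ by at most $\rho(1+4\zeta)\ell/\sigma\le(1-3\zeta)\ell/\sigma$ standard deviations. It does not increase the variance. A margin of $\zeta\ell/\sigma$ standard deviations remains, and there are at most $\ell^C$ ancestors.

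Also, given $Y_o=b$, the variable $b-m$ is normal with variance less than one and mean $(b-\bar y)/V\ge2c_0\ell$. The conditional mean of $m-a$ is at least $\bar y-a\ge2c_0\ell$. This proves (22).

The density of $Y_o$ at $b$, given $(Y_u)_{u\in\mathcal C}$, is $\varphi(b-m)$. Put $\Psi_V(s)=s\varphi_V(s)/V$. By Bayes' formula and (22),

$$\mathbb E\big[(b-m-C)\varphi(b-m);\mathcal G\big]=\varphi_V(b-\bar y)\,\mathbb E\big[(b-m-C)\mathbf 1_{\mathcal G}\,\big|\,Y_o=b\big]\ge(1-C/\ell)\,\Psi_V(b-\bar y).$$

The same argument applies to the wall $a$. So by (20) and Lemma 1(b),

$$\mathbb E\big[k(m_o(X))\,\big|\,\mathcal F\big]\ge(1-C/\ell)\big[\Psi_V(b-\bar y)+\Psi_V(\bar y-a)\big].$$

The function $\Psi_V$ is convex and decreasing on $[\sqrt{3V},\infty)$. Since $b-a\le2\ell$, the bracket is at least $2\Psi_V(\ell)$. By (iii) this is at least $(1-C/\ell)\,2\Psi_{\sigma^2}(\ell)$, and $2\Psi_{\sigma^2}(\ell)=\kappa$. Averaging over good schedules completes the proof. $\square$

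**Proof of Proposition 2.** Call a site $j$ *strong* if $j\notin\Lambda$ or $\bar k_j(x)>\kappa^{1-\zeta}$. By Lemma 7, every $i\in\Lambda$ either satisfies $\bar k_i(x)\ge(1-C/\ell)\kappa$ or has a strong site $j$ in $B(i,R)$. In the second case

$$\kappa v_i^2\le2\kappa^\zeta\,\bar k_j(x)v_j^2+2\kappa(v_i-v_j)^2,$$

where the first term is absent if $j\notin\Lambda$. Summing over $i$,

$$(1-C/\ell)\kappa|v|^2\le(1+CR^d\kappa^\zeta)\sum_j\bar k_j(x)v_j^2+2\kappa\sum_{i\in\mathbb Z^d}\sum_{j\in B(i,R)}(v_i-v_j)^2 .$$

The double sum is a quadratic form with symbol at most $CR^{d+2}|p|^2$. Where this exceeds $1/\ell$ we have $|p|\ge\ell^{-C}$, and so $\hat q(p)\ge\ell^{-C}$ by (2). The symbol is therefore at most $1/\ell+\ell^C\hat q(p)$, and the double sum is at most $|v|^2/\ell+\ell^C\langle v,Qv\rangle$. Since $CR^d\kappa^\zeta\le1/\ell$ and $2\kappa\ell^C\le\eta$, inequality (13) follows. $\square$

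## 7. Comparisons and comments on other methods

In this section we are in the centered case, $\Lambda$ is a cube and $\log n\ge\ell^3$. We first show that the bounds of Sections 3 and 4 cannot be improved by another analysis, or by another coupling with the same clocks. Then we compute the cost of rejection.

**Other couplings.** A *coupling with common clocks* is a family of processes indexed by $x\in\mathcal B$, defined together with one set of clocks. We require only that, given the clocks, the process indexed by $x$ has the same law as $X^x$. The coupling of Section 4 is of this kind. So is the construction of Fernández, Ferrari and Grynberg (2007) with a random schedule, when it is run at Poisson times.

**Theorem 8.** *Assume (2). In the centered case over a cube with $\log n\ge\ell^3$:*

*(a) the spectral gap is at most $(1+C/\ell)\kappa$;*

*(b) $\operatorname{dist}(t)\ge1-n^{-1/\ell}$ for $t\le(1-C/\ell)\log n/(2\kappa)$;*

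*(c) for any coupling with common clocks and $t\le(1-C/\ell)\log n/\kappa$, any event on which all the processes agree at time $t$ has probability at most $n^{-1/\ell}$.*

**Proof.** Let $t\le\kappa^{-1}\log n$ and $R_1=\lceil C\kappa^{-1}\log n\rceil$ with $C$ large. Since $\log n\ge\ell^3$, both $R_1$ and $1/\kappa$ are at most $n^{C/\ell}$. So $\Lambda$ contains $K\ge n^{1-C/\ell}$ disjoint cubes $D_\omega$ of side $5R_1$. Let $A_\omega$ be the central cube of side $R_1$ in $D_\omega$, and put

$$W_\omega(x)=|A_\omega|^{-1/2}\sum_{i\in A_\omega}x_i .$$

Then $|W_\omega|\le\Theta:=\ell R_1^{d/2}\le n^{C/\ell}$. Let $E_\omega$ be the event that, for each $i\in A_\omega$, all ancestors of $(i,t)$ lie in $B(i,R_1)$. It depends only on the clocks in $D_\omega$, and $\mathbb P(E_\omega^c)\le n^{-3}$ by (18). On $E_\omega$, the variable $W_\omega(X_t)$ depends only on the clocks, marks and initial values in $D_\omega$.

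Because $\hat q(0)=0$, the unit vector $\xi$ defining $W_\omega$ satisfies $\langle\xi,Q\xi\rangle\le C/R_1\le\kappa/\ell$. Theorem 5(b) and Jensen's inequality give $\operatorname{Var}_\mu W_\omega\ge1/\lambda'$, where $\lambda'=(1+C/\ell)\kappa$. Also $\mathcal E(W_\omega)\le1$ by (10). This proves (a). By the spectral theorem and Jensen's inequality,

$$\mu(W_\omega P_tW_\omega)\ge e^{-\lambda't}\operatorname{Var}_\mu W_\omega . \tag{23}$$

(b) By (23) there is $x$ with $\sum_\omega W_\omega(x)P_tW_\omega(x)\ge Ke^{-\lambda't}$. Consider the linear function $f=\sum_\omega W_\omega(x)W_\omega$. Under $\mu$ it has mean zero and variance at most $K\Theta^2/\lambda$.

Outside an event of probability $n^{-2}$, the variable $f(X^x_t)$ equals $\sum_\omega W_\omega(x)W_\omega(X^x_t)\mathbf 1_{E_\omega}$. This is a sum of independent terms, with mean at least $\frac34Ke^{-\lambda't}$ and variance at most $K\Theta^4$. Chebyshev's inequality, applied under both laws, gives

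$$1-\operatorname{dist}(t)\le n^{-1+C/\ell}e^{2\lambda't},$$

and (b) follows.

(c) By (23), and since $P_tW_\omega$ is odd, there is $x^\omega$ with $P_tW_\omega(x^\omega)\ge e^{-\lambda't}$. Let $\nu_\omega^\pm$ be the law of $W_\omega(X_t^{\pm x^\omega})$ given the clocks, and put $\Delta_\omega=\mathbf 1_{E_\omega}\|\nu_\omega^+-\nu^-_\omega\|$. The variables $\Delta_\omega$ are independent. Comparing the means of $\nu_\omega^+$ and $\nu_\omega^-$ gives

$$\mathbb E\Delta_\omega\ge e^{-\lambda't}/\Theta-n^{-3}.$$

For each choice of signs $(s_\omega)$, take the initial state equal to $s_\omega x^\omega$ on $D_\omega$ and to zero elsewhere. Given the clocks, the values at time $t$ of those $W_\omega$ for which $E_\omega$ occurs have the product law $\bigotimes\nu_\omega^{s_\omega}$. The largest measure below all these product laws is $\bigotimes(\nu_\omega^+\wedge\nu_\omega^-)$, and its mass is $\prod_\omega(1-\Delta_\omega)$. This mass bounds the conditional probability that the $2^K$ processes agree. So the probability in (c) is at most

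$$\prod_\omega(1-\mathbb E\Delta_\omega)\le\exp\big(-n^{1-C/\ell}e^{-\lambda't}\big),$$

and (c) follows. $\square$

In the other direction, Theorem 3 gives $\operatorname{dist}(t)\le n^{-1/\ell}$ for $t\ge(1+C/\ell)\log n/(2\kappa)$. For attractive kernels, Theorem 4 gives $\mathbb P(\tau>t)\le n^{-1/\ell}$ for $t\ge(1+C/\ell)\log n/\kappa$. This establishes (5). Since $n^{-1/\ell}\le e^{-\ell^2}$, the sampler has a cutoff along any sequence with $\ell\to\infty$ and $\log n\ge\ell^3$.

**The rejection method.** One may instead draw $Y\sim\mathcal N(0,Q^{-1})$ until it falls in $\mathcal B$. Recall that $p_\ell=2(1-\Phi(\ell/\sigma))$.

**Proposition 9.** *Under the assumptions of Theorem 8,* $\ -\log\mathbb P(Y\in\mathcal B)=(1+O(1/\ell))\,n\,p_\ell$.

**Proof.** Šidák's (1967) inequality gives $\mathbb P(Y\in\mathcal B)\ge(1-p_\ell)^n$.

For the other direction, cover all but a fraction $O(1/\ell)$ of $\Lambda$ by disjoint cubes $D$ of side $\lceil\ell rN\rceil$, with $N$ as in (19). Let $Y^D$ be the centered untruncated vector associated with $D$. Given the coordinates outside $D$, the restriction of $Y$ to $D$ is a translate of $Y^D$. By Anderson's (1955) inequality, its conditional probability of lying in $[-\ell,\ell]^D$ is at most $\mathbb P(Y^D\in[-\ell,\ell]^D)$.

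By (19), $\mathbb P(|Y^D_i|>\ell)\ge(1-C/\ell)p_\ell$ for all but a fraction $O(1/\ell)$ of the sites of $D$. For $i\ne j$ we have $\operatorname{Var}(Y_i^D\mp Y_j^D)\ge1$, and hence $\operatorname{Var}(Y_i^D\pm Y_j^D)\le4\sigma^2-1$. So both coordinates leave $[-\ell,\ell]$ with probability at most $p_\ell e^{-c\ell^2}$. Bonferroni's inequality gives

$$\mathbb P(Y^D\in[-\ell,\ell]^D)\le1-(1-C/\ell)|D|p_\ell .$$

Multiply over the cubes. $\square$

Rejection thus needs a mean of $\exp((1+O(1/\ell))np_\ell)$ trials. For attractive kernels, the algorithm of Section 4 needs a mean of order $n\log n/\kappa$ updates.

## 8. Final remarks

Under (2), a wide box acts on the field through the single number $\kappa$. The proof shows why the centered box is asymptotically the worst one. Moving the mean of a coordinate away from one wall moves it toward the other, and by convexity the total damping can only increase. A coordinate pressed against a wall may reduce the fluctuations of its neighbors. It then damps the slow modes of the field by much more than is lost.

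For kernels that are not attractive we have not given a perfect simulation algorithm with the rate (5). A coupling with that rate does exist, by an argument of Aldous and Diaconis (1987). Let $f$ be the density with respect to $\mu$ of the absolutely continuous part of $P_t(x,\cdot)$, and put $g=(1-f)^+$. Then $\mu g\le\operatorname{dist}(t)$, so $P_tg\le2\operatorname{dist}(t)$ everywhere. By reversibility,

$$P_{2t}(x,A)\ge\mu(A)-\mu(\mathbf 1_AP_tg)\ge(1-2\operatorname{dist}(t))\,\mu(A).$$

So if $\log n\ge\ell^3$, a maximal coupling of the laws of all the processes at time $(1+C/\ell)\log n/\kappa$ succeeds with probability at least $1-2n^{-1/\ell}$. This coupling is not explicit, and it need not use common clocks.

The condition $\alpha<d$ ensures, through (19), that the variance of a coordinate builds up in a time much shorter than $1/\kappa$. For the free field in $d\le2$ and the membrane model in $d\le4$ the number $\sigma$ is infinite, and the present results do not apply.
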